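\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Sublinear Adversarial Training with a Static List}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One iteration of adversarial training on a two-layer network of width $m$, with $n$ inputs in dimension $d$, ordinarily costs $\Theta(mnd)$. Gao, Qin, Song and Wang reduce the expected cost to $\wt{O}(m^{1-\Theta(1/d)}nd)=o(mnd)$ with a shifted ReLU and dynamic half-space reporting. We give a short, elementary proof of their bound. A neuron whose initial norm is small fires on no input, so it is never updated. By Markov's inequality, only $o(m)$ other neurons remain in expectation, and it suffices to scan them. The proof uses no geometric data structure, no $\epsilon$-net and no bound on the movement of the weights. In fixed dimension it covers every threshold for which the theorem is true.
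\end{abstract}

\section{Introduction}\label{sec:intro}

In adversarial training~\cite{mmstv18}, an adversary perturbs each training input against the current network, and the learner replies with a gradient step on the perturbed data. For wide two-layer networks, the number of such rounds was studied in~\cite{zpd+20}. The other factor in the total running time is the cost of one round, which is $\Theta(mnd)$ if all $m$ neurons are evaluated on all $n$ inputs in $\R^d$.

For ordinary training, Song, Yang and Zhang~\cite{syz21} lowered this cost. They shift the ReLU so that few neurons fire, and they locate those neurons with the dynamic half-space reporting structure of~\cite{aem92}. The same method is applied to stochastic gradient descent in~\cite{qsy23}. The simpler trees of~\cite{als+22} store all weight--data inner products, so they rely on the inputs staying fixed.

Gao, Qin, Song and Wang~\cite{gqsw22} treat the adversarial case, in which the inputs change in every round and depend on the weights. Their running time proof has three parts. It bounds the number of neurons activated at initialization by Bernstein's inequality. It bounds the number of later sign changes by anti-concentration, a Chernoff bound and a net over all $n$-tuples of inputs, provided that no weight moves by more than $m^{-15/24}$. Finally it invokes~\cite{aem92}. This suggests a question:

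\begin{center}
{\it Can the $o(mnd)$ bound be proved without tracking the weights and without geometric search?}
\end{center}

It can. This paper makes two contributions.
\begin{itemize}
\item We prove the bound of~\cite{gqsw22} from the Cauchy--Schwarz and Markov inequalities. The training algorithm and its iterates are unchanged, and its data structure becomes a list of indices that is written once.
\item We show that in fixed dimension the $o(mnd)$ bound holds if and only if the ReLU threshold $\tau$ satisfies $m\tau^2\to\infty$.
\end{itemize}

The ingredients are known. Obtaining sparsity from a threshold is the idea of~\cite{syz21}. Shin and Karniadakis~\cite{sk19}, following~\cite{lssk19}, show that a dead neuron of a shallow ReLU network is never revived. They also compute the probability that an unshifted neuron is dead at initialization, viewing this as an obstacle to training. Discarding short vectors by Cauchy--Schwarz is standard in inner product search~\cite{tgm15}. Our observation is that, at the thresholds and dimensions where~\cite{gqsw22} obtain a speedup, almost all neurons are dead from the start, and that this alone proves their theorem.

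\subsection{Main Result}\label{sec:results}

The main theorem of~\cite{gqsw22} is their Theorem~1.1, which bounds the expected cost per iteration by $o(mnd)$. Its quantitative form is the bound $\wt O(m^{1-\Theta(1/d)}nd)$ of their Lemma~6.3. The hypothesis on the threshold enters through their Lemma~5.15, which uses the threshold $Km^{-3/5}$ and assumes $2m\exp(-K^2/(4m^{1/5}))=O(m^{c_Q})$. With $\tau=Km^{-3/5}$, this assumption reads
\begin{align}\label{eq:threshold}
m\exp(-m\tau^2/4)\le C\, m^{c_Q}\qquad\text{for constants } C\ge 1 \text{ and } c_Q\in(0,1).
\end{align}
An example is $\tau=2\sqrt{(1-c_Q)(\ln m)/m}$.

\begin{theorem}[Time complexity]\label{thm:main}
Consider $n$ data points in $\R^d$ and the network in Eq.~\eqref{eq:network}, with any threshold $\tau>0$, adversary, learning rate and number of iterations. After $O(md)$ preprocessing, each iteration of adversarial training (Algorithm~\ref{alg:train}, with the list in Algorithm~\ref{alg:list}) has expected cost
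\begin{itemize}
\item Part 1. $O\big(nd\,(1+m\exp(-\frac{m\tau^2}{2(d+3)}))\big)$, which is $o(mnd)$ whenever $m\tau^2/d\to\infty$.
\item Part 2. $O\big(m^{1-2(1-c_Q)/(d+3)}\,nd\big)=O(m^{1-\Theta(1/d)}nd)$, under Eq.~\eqref{eq:threshold}.
\item Part 3. $O\big(m^{c_Q}(\ln m)^{(d+1)/2}\,nd\big)$, under Eq.~\eqref{eq:threshold}.
\end{itemize}
The hidden constant is absolute in Part 1 and depends only on $C$ in Parts 2 and 3.
\end{theorem}

Part 2 is the bound of~\cite{gqsw22}, without logarithmic factors or constants depending on $d$. It is $o(mnd)$ for fixed $d$, and more generally for $d=o(\ln m)$, which is the whole range in which $m^{1-\Theta(1/d)}=o(m)$. Part 3 shows that for fixed $d$ the exponent of $m$ need not depend on the dimension.

A condition on $\tau$ cannot be avoided. For fixed $d$, Proposition~\ref{prop:lower} shows that the condition in Part 1 is necessary, whichever data structure is used. In particular, the $o(mnd)$ bound fails for the threshold $\tau=O(1/m)$ that~\cite{gqsw22} use in their separate convergence analysis. Like their Theorem~1.1, our theorem concerns running time only, and we neither use nor claim their convergence results.

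\paragraph{Roadmap.} Section~\ref{sec:tech} outlines the argument and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:live} proves the two lemmas that we need. Section~\ref{sec:time} deduces Theorem~\ref{thm:main} and proves the converse. Section~\ref{sec:conclusion} concludes.

\section{Technique Overview}\label{sec:tech}

\paragraph{Technique I: One set for all inputs and all iterations.}
The neurons activated by an adversarial input are awkward to count, since that input depends on the weights. We count instead the neurons whose initial norm is large enough that they might fire on some unit vector, and call them \emph{live}. Any other neuron receives no gradient, so it keeps its small norm forever. The live set is determined before the adversary acts, and it does not matter how its members move.

\paragraph{Technique II: Scanning the live set.}
After rescaling, the squared initial norm of a neuron is a chi-square variable with mean $d+1$. The neuron is live when this variable reaches $m\tau^2/2$, which is $\Omega(\ln m)$ under Eq.~\eqref{eq:threshold}. So the live set is small enough to be searched by brute force.

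\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|_2$ for the Euclidean norm, and $\N(0,s^2)$ for the centered Gaussian distribution of variance $s^2$. Throughout, $d\ge2$ and $m\ge 3$, and limits are taken as $m\to\infty$.

\subsection{Network function}
The model is that of~\cite{gqsw22}. The training set is $\{(x_i,y_i)\}_{i=1}^n$, with inputs in $\X:=\{x\in\R^d:\|x\|_2=1,\ x_d=1/2\}$. For $W=(w_1,\dots,w_m)\in\R^{d\times m}$, the network is
\begin{align}\label{eq:network}
f(x;W):=\sum_{r=1}^m a_r\,\sigma_\tau(\langle w_r,x\rangle+b_r),\qquad \sigma_\tau(z):=z\cdot\ind[z>\tau].
\end{align}

\begin{definition}[Initialization]\label{def:init}
The biases $b_r$ and the entries of the initial weights $w_{r,0}$ are independent samples from $\N(0,1/m)$. Each $a_r$ is uniform on $\{\pm m^{-1/5}\}$. Training changes only $W$.
\end{definition}

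\subsection{Adversary and activated neuron set}
In iteration $t$ the weights are $W_t=(w_{1,t},\dots,w_{m,t})$, and an adversary $\mathcal A$ replaces each $x_i$ by a point $\wt x_{t,i}\in\X$. We allow any such choice, which includes the $\rho$-bounded adversaries of~\cite{gqsw22} for every $\rho$.

\begin{definition}[Activated neuron set]\label{def:active}
For $t\ge0$ and $i\in[n]$, let
\begin{align*}
Q_{t,i}:=\{r\in[m]:\langle w_{r,t},\wt x_{t,i}\rangle+b_r>\tau\},\qquad Q_t:=\bigcup_{i\in[n]}Q_{t,i}.
\end{align*}
\end{definition}

\subsection{Adversarial training algorithm}
Let $\ell$ be the loss, and let $\ell'$ be its derivative, or a fixed subgradient, in the second argument. With the perturbed inputs held fixed and $\sigma_\tau'(z):=\ind[z>\tau]$, a gradient step on the average loss is
\begin{align}\label{eq:update}
w_{r,t+1}=w_{r,t}-\frac{\eta\, a_r}{n}\sum_{i:\ r\in Q_{t,i}}\ell'\big(y_i,f(\wt x_{t,i};W_t)\big)\,\wt x_{t,i}.
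\end{align}
Algorithm~\ref{alg:train} performs this step with the help of a data structure $\mathrm{ds}$ that reports the sets $Q_{t,i}$.

\begin{algorithm}[ht]
\caption{Adversarial training (Algorithm 1 in~\cite{gqsw22})}\label{alg:train}
\begin{algorithmic}[1]
\State Sample $a,b,W_0$ as in Definition~\ref{def:init} and call $\mathrm{ds}.\textsc{Init}()$
\For{$t=0,\dots,T-1$}
\State Receive $\wt x_{t,1},\dots,\wt x_{t,n}$ from $\mathcal A$
\State $Q_{t,i}\gets\mathrm{ds}.\textsc{Query}(\wt x_{t,i})$ for each $i\in[n]$, and $Q_t\gets\bigcup_i Q_{t,i}$
\State Evaluate $f(\wt x_{t,i};W_t)$ by summing over $r\in Q_{t,i}$, for each $i\in[n]$
\State Apply Eq.~\eqref{eq:update} to each $r\in Q_t$
\State Call $\mathrm{ds}.\textsc{Delete}(w_{r,t})$ and $\mathrm{ds}.\textsc{Add}(w_{r,t+1})$ for each $r\in Q_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Arithmetic operations, comparisons, memory accesses and evaluations of $\ell'$ have unit cost. As in~\cite{gqsw22}, the adversary's own computation is not charged. Weights are updated in place, and the trajectory is recorded as $W_0$ together with the columns changed in each iteration. Expectations are over the initialization.

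\section{Our Result}\label{sec:live}

Section~\ref{sec:confine} shows that only live neurons are ever activated. Section~\ref{sec:size} bounds the number of live neurons.

\subsection{Activated neurons are live}\label{sec:confine}

\begin{definition}[Live set]\label{def:live}
Let $L:=\{r\in[m]: \|w_{r,0}\|_2^2+b_r^2\ge\tau^2/2\}$.
\end{definition}

\begin{lemma}[A variation of the dead neuron lemma in~\cite{sk19}]\label{lem:confine}
For every initialization and every adversary, the iterates in Eq.~\eqref{eq:update} satisfy $Q_t\subseteq L$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $r\notin L$, and suppose that $w_{r,t}=w_{r,0}$, as is the case for $t=0$. For every $x\in\X$,
\begin{align*}
\langle w_{r,t},x\rangle+b_r
=\langle (w_{r,0},b_r),(x,1)\rangle
\le \sqrt{2}\cdot\big(\|w_{r,0}\|_2^2+b_r^2\big)^{1/2}
<\tau,
\end{align*}
where the second step is Cauchy--Schwarz with $\|(x,1)\|_2=\sqrt2$, and the third step uses $r\notin L$. Hence $r\notin Q_t$. The sum in Eq.~\eqref{eq:update} is then empty, so $w_{r,t+1}=w_{r,0}$. The lemma follows by induction on $t$.
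\end{proof}

\subsection{Upper bound of the size of the live set}\label{sec:size}

The next lemma is the textbook tail estimate for a chi-square variable.

\begin{lemma}[Size of the live set]\label{lem:size}
For every $\lambda\in(0,1)$,
\begin{align*}
\E[|L|]\le m\,(1-\lambda)^{-(d+1)/2}\exp(-\lambda m\tau^2/4).
\end{align*}
\end{lemma}
\begin{proof}
By Definition~\ref{def:init}, $Z_r:=m(\|w_{r,0}\|_2^2+b_r^2)$ is the sum of the squares of $d+1$ independent standard Gaussians. Therefore
\begin{align*}
\Pr[r\in L]
= & ~\Pr[Z_r\ge m\tau^2/2]\\
\le & ~\E[e^{\lambda Z_r/2}]\cdot\exp(-\lambda m\tau^2/4)\\
= & ~(1-\lambda)^{-(d+1)/2}\exp(-\lambda m\tau^2/4),
\end{align*}
where the first step is Definition~\ref{def:live}, the second step is Markov's inequality, and the third step uses independence and $(2\pi)^{-1/2}\int_{\R}e^{-(1-\lambda)z^2/2}\,\mathrm dz=(1-\lambda)^{-1/2}$. Summing over $r\in[m]$ gives the claim.
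\end{proof}

\section{Running Time}\label{sec:time}

Section~\ref{sec:list} describes the data structure, and Section~\ref{sec:cost} proves Theorem~\ref{thm:main}. Section~\ref{sec:lower}, which that proof does not use, treats small thresholds.

\subsection{Data structure}\label{sec:list}

The data structure holds only the indices in $L$, and it reads the current weights from the network.

\begin{algorithm}[ht]
\caption{Static list of live neurons}\label{alg:list}
\begin{algorithmic}[1]
\State $\textsc{Init}()$: store the set $L$ of Definition~\ref{def:live} in an array \Comment{$O(md)$ time}
\State $\textsc{Query}(x)$: return all $r\in L$ with $\langle w_r,x\rangle+b_r>\tau$ \Comment{$O(d(1+|L|))$ time}
\State $\textsc{Add}$, $\textsc{Delete}$: do nothing
\end{algorithmic}
\end{algorithm}

If the stored weights equal $W_t$, then by Lemma~\ref{lem:confine} the queries return exactly the sets $Q_{t,i}$, and the next stored weights equal $W_{t+1}$. So Algorithm~\ref{alg:train} with this list computes exactly the iterates in Eq.~\eqref{eq:update}, for every initialization.

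\subsection{Time complexity per training iteration}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Preprocessing takes $O(md)$ time. Since $Q_{t,i}\subseteq L$, the work in any iteration is as follows.
\begin{itemize}
\item Reading the $n$ perturbed inputs, answering the queries and marking the members of $Q_t$ in the array takes $O(nd(1+|L|))$ time.
\item The forward pass takes $O(d)$ time for each of the at most $n|L|$ pairs $(i,r)$ with $r\in Q_{t,i}$. It is followed by $n$ evaluations of $\ell'$.
\item The update adds one multiple of $\wt x_{t,i}$ to $w_r$ for each such pair and records the changed columns, in $O(nd|L|)$ time.
\end{itemize}
Thus every iteration costs $O(nd(1+|L|))$, and it remains to choose $\lambda$ in Lemma~\ref{lem:size}.

\emph{Part 1.} Take $\lambda=2/(d+3)$. Then $(1-\lambda)^{-(d+1)/2}=(1+\frac{2}{d+1})^{(d+1)/2}\le e$, so
\begin{align}\label{eq:size}
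\E[|L|]\le e\,m\exp\Big(-\frac{m\tau^2}{2(d+3)}\Big).
\end{align}

\emph{Part 2.} For every $\lambda\in(0,1)$, Eq.~\eqref{eq:threshold} and $C\ge1$ give
\begin{align}\label{eq:power}
\exp(-\lambda m\tau^2/4)\le C\,m^{-\lambda(1-c_Q)}.
\end{align}
With $\lambda=2/(d+3)$, Eq.~\eqref{eq:size} now yields $\E[|L|]\le eC\,m^{1-2(1-c_Q)/(d+3)}$.

\emph{Part 3.} Take $\lambda=1-1/\ln m$. Then
\begin{align*}
\E[|L|]\le C\,(\ln m)^{(d+1)/2}\,m^{c_Q+(1-c_Q)/\ln m}\le eC\,(\ln m)^{(d+1)/2}\,m^{c_Q},
\end{align*}
where the first step combines Lemma~\ref{lem:size} with Eq.~\eqref{eq:power}, and the second step uses $m^{1/\ln m}=e$.

The last two bounds on $\E[|L|]$ exceed $1$, so they absorb the additive $1$ in the cost.
\end{proof}

\begin{remark}[The original data structure]
The same two lemmas also bound the implementation in~\cite{gqsw22}. Fix $d$, and suppose that $\mathrm{ds}$ reports $k$ neurons in time $O(q+k)$, where $q\ge1$, and has amortized update time $u$. By Lemma~\ref{lem:confine}, the amortized cost of an iteration is $O(nd(q+|L|)+u|L|)$. The half-space reporting bounds used there are $q=m^{1-\Theta(1/d)}$ and $u=O(\log^2m)$. Under Eq.~\eqref{eq:threshold}, they give expected cost $\wt O(m^{1-\Theta(1/d)}nd)$.
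\end{remark}

\begin{remark}[Other shifted ReLUs]
The proof uses only that the activation and its chosen derivative vanish on $(-\infty,\tau]$. It therefore applies to $\max\{z-\tau,0\}$. It also applies to the variant $\max\{z,\tau\}=\tau+\max\{z-\tau,0\}$ in the introduction of~\cite{gqsw22}, once the constant $\tau\sum_r a_r$ is precomputed.
\end{remark}

\subsection{Lower bound for small thresholds}\label{sec:lower}

\begin{proposition}[The threshold condition is necessary]\label{prop:lower}
Fix $d$ and $B>0$, and let $\tau\le B/\sqrt m$. For every adversary and every data structure that reports the sets $Q_{t,i}$, the first iteration of Algorithm~\ref{alg:train} has expected cost $\Omega(mnd)$, with a constant depending only on $d$ and $B$.
\end{proposition}
\begin{proof}
Let $U:=\{r\in[m]: b_r-\|w_{r,0}\|_2>B/\sqrt m\}$. For $r\in U$ and $x\in\X$, Cauchy--Schwarz gives $\langle w_{r,0},x\rangle+b_r>\tau$. So $U\subseteq Q_{0,i}$ for all $i$, and the forward pass costs $\Omega(nd|U|)$. For independent $g\sim\N(0,1)$ and a standard Gaussian vector $G\in\R^d$,
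\begin{align*}
\E[|U|]=m\cdot\Pr[\,g-\|G\|_2>B\,].
\end{align*}
This probability is positive and does not depend on $m$.
\end{proof}

If $m\tau^2$ does not tend to infinity, then Proposition~\ref{prop:lower} applies along a subsequence of widths. Together with Part 1 of Theorem~\ref{thm:main}, this shows that for fixed $d$ the expected cost of every iteration is $o(mnd)$ exactly when $m\tau^2\to\infty$.

\section{Conclusion}\label{sec:conclusion}

When $d=o(\ln m)$, a threshold satisfying Eq.~\eqref{eq:threshold} leaves only $o(m)$ neurons, in expectation, that can ever fire. One pass over the initial weights finds a list of this expected size that contains them all, and no adversary or learning rate can activate a neuron outside it. Scanning the list gives the expected cost $O(m^{1-\Theta(1/d)}nd)$ per iteration of~\cite{gqsw22}, and $\wt O(m^{c_Q}nd)$ in fixed dimension.

\begin{thebibliography}{GQSW22}

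\bibitem[AEM92]{aem92}
P.~K. Agarwal, D.~Eppstein, and J.~Matou\v{s}ek.
Dynamic half-space reporting, geometric optimization, and minimum spanning trees.
In \emph{FOCS}, pages 80--89, 1992.

\bibitem[ALS+22]{als+22}
J.~Alman, J.~Liang, Z.~Song, R.~Zhang, and D.~Zhuo.
Bypass exponential time preprocessing: Fast neural network training via weight-data correlation preprocessing.
arXiv:2211.14227, 2022.

\bibitem[GQSW22]{gqsw22}
Y.~Gao, L.~Qin, Z.~Song, and Y.~Wang.
A sublinear adversarial training algorithm.
arXiv:2208.05395, 2022. Conference version in \emph{ICLR}, 2024. Statement numbers refer to the arXiv version.

\bibitem[LSSK19]{lssk19}
L.~Lu, Y.~Shin, Y.~Su, and G.~E. Karniadakis.
Dying ReLU and initialization: Theory and numerical examples.
arXiv:1903.06733, 2019.

\bibitem[MMS+18]{mmstv18}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu.
Towards deep learning models resistant to adversarial attacks.
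In \emph{ICLR}, 2018.

\bibitem[QSY23]{qsy23}
L.~Qin, Z.~Song, and Y.~Yang.
Efficient SGD neural network training via sublinear activated neuron identification.
arXiv:2307.06565, 2023.

\bibitem[SK19]{sk19}
Y.~Shin and G.~E. Karniadakis.
Trainability of ReLU networks and data-dependent initialization.
arXiv:1907.09696, 2019.

\bibitem[SYZ21]{syz21}
Z.~Song, S.~Yang, and R.~Zhang.
Does preprocessing help training over-parameterized neural networks?
In \emph{NeurIPS}, 2021. arXiv:2110.04622.

\bibitem[TGM15]{tgm15}
C.~Teflioudi, R.~Gemulla, and O.~Mykytiuk.
LEMP: Fast retrieval of large entries in a matrix product.
In \emph{SIGMOD}, 2015.

\bibitem[ZPD+20]{zpd+20}
Y.~Zhang, O.~Plevrakis, S.~S. Du, X.~Li, Z.~Song, and S.~Arora.
Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality.
In \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
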